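# A Capped Kalman Recursion Gives the High-Dimensional Minimax Error, up to Constants, of Strongly Convex Learning with Time-Varying Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In differentially private wireless federated learning (FL), the privacy noise, the transmit power, and the channel together fix a schedule of noise variances. This paper determines, up to universal constants, the smallest mean-square learning error that any server algorithm can reach under a given deterministic schedule. The server receives one unbiased noisy gradient per iteration, and the loss is $\mu$-strongly convex and $L$-smooth with $L/\mu\ge4$. The answer is the error variance of a scalar Kalman filter whose gain is capped at $\sqrt{\mu/L}$. A causal algorithm attains it. In sufficiently high dimension, we prove a matching lower bound for every schedule when the noise law is the worst one with the given variances. For white Gaussian noise, the bounds match for a class containing all geometric and all nondecreasing schedules, and they match up to a logarithm for all nonincreasing schedules. These results give an order-optimal noise schedule and number of iterations under a privacy budget.**

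***Index Terms*—Federated learning, differential privacy, time-varying noise variance, convergence analysis, minimax lower bound.**

## I. Introduction

In wireless federated learning (FL), model updates reach the server with two kinds of noise. The users add one to obtain differential privacy (DP), and the channel adds the other. Both can change over time, as can the transmit power. Nguyen and Kim [1] design the noise variances and the power jointly, and choose the number of iterations by minimizing an upper bound on the learning error. Geometric noise schedules are studied in [2], adaptive power control in [3], and privacy budget allocation in [4]–[6]. Each of these designs concerns a particular algorithm. They leave open how much error a schedule forces on every algorithm.

Optimization theory gives partial answers. Without noise, the triple momentum method [7] contracts the squared error at the rate $(1-\sqrt{\mu/L})^2$, which is optimal [8], [9]. With constant noise, multistage accelerated methods [10], [11] match the sum of a noiseless lower bound and a statistical one [12], but with a loss in the exponent. The tradeoff between speed and noise sensitivity is studied for time-invariant methods in [13]. Exact bounds for stochastic gradient descent appear in [14], [15], and the latter allows nonuniform noise. To our knowledge, the minimax error of the smooth strongly convex problem was not known within a constant factor, even for constant noise.

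This paper shows that the error is governed by

$$P_0=R^2,\qquad P_t=\min_{0\le\eta\le\sqrt{\mu/L}}\big\{(1-\eta)^2P_{t-1}+\eta^2s_t\big\},\tag{1}$$

where $\mu^2s_t$ is the noise variance at iteration $t$ and $R$ measures the initial error. Without the cap on $\eta$, (1) is the Kalman filter for an unknown constant. For $L/\mu\ge4$ and one gradient per iteration, we prove three results.

1. A causal algorithm has error at most $188P_T$ for every schedule (Theorem 1).
2. In high dimension, every algorithm has error at least $P_T/25$ for some loss and some unbiased noise that obeys the schedule (Theorem 2).
3. In high dimension, white Gaussian noise already forces error of order $P_T$ for all geometric and all nondecreasing schedules (Theorem 3 and Proposition 1).

Nothing is lost in the exponent. Moreover, $P_T$ can exceed the sum of the noiseless and statistical lower bounds by an unbounded factor, so the two must be treated together.

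Our algorithm damps the method of [7], much as [16] damps another accelerated method, and its noiseless potential is a form of the one in [8]. The lower bounds start from a chain of the type in [9] and use random rotations [17] and the erasure noise of [18]. The new steps are the control of noise at the exact accelerated rate, and a coupling that turns estimation error into additional difficulty along the chain.

Notation: Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We write $\asymp$ for equality up to universal constant factors.

## II. System Model and Algorithm

A server and $N$ users seek the minimizer $\mathbf w^\star\in\mathbb R^d$ of $F=\frac1N\sum_nF_n$. At iteration $t=1,\dots,T$, the server broadcasts $\mathbf y_t$. User $n$ transmits $\sqrt{\rho_t}\nabla F_n(\mathbf y_t)$ plus Gaussian DP noise of covariance $\sigma_t^2\mathbf I$, and its link adds Gaussian noise of covariance $\xi_t^2\mathbf I$. Rescaling and averaging give

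$$\widehat{\mathbf g}_t=\nabla F(\mathbf y_t)+\boldsymbol\zeta_t,\qquad \mathbb E\|\boldsymbol\zeta_t\|^2=\mu^2s_t,\qquad s_t=\frac{d(\sigma_t^2+\xi_t^2)}{N\mu^2\rho_t}.\tag{2}$$

Unlike [1], this model has no clipping, user sampling, or multiple local steps. A server algorithm is any randomized rule that computes each $\mathbf y_t$, and finally an output $\widehat{\mathbf w}$, from the earlier $\widehat{\mathbf g}$'s.

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu\ge4$. The initial model satisfies $F(\mathbf w_0)-F(\mathbf w^\star)\le\mu R^2/2$.

**Assumption 2.** Given the whole past, including $\mathbf y_t$, the noise $\boldsymbol\zeta_t$ has mean zero and second moment at most $\mu^2s_t$. The numbers $s_t\in(0,\infty)$ are deterministic.

Assumption 2 covers (2), and also sampling noise and unbiased compression.

***Definition* 1.** The minimax error $\mathcal E_T$ is the infimum over server algorithms of the supremum of $\mathbb E\|\widehat{\mathbf w}-\mathbf w^\star\|^2$ under Assumptions 1 and 2. The Gaussian minimax error $\mathcal E_T^{\rm G}\le\mathcal E_T$ is defined in the same way, with independent $\boldsymbol\zeta_t\sim\mathcal N(\mathbf 0,\mu^2s_t\mathbf I/d)$.

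Put $\alpha=1/\sqrt\kappa\le1/2$ and $q=1-\alpha$. Iteration $t$ is *saturated* if $\alpha s_t\le qP_{t-1}$, which means that the gain in (1) equals its cap. Solving (1) gives

$$\text{saturated:}\quad P_t=q^2P_{t-1}+\alpha^2s_t,\qquad \alpha s_t\le P_t\le qP_{t-1},\tag{3}$$

$$\text{otherwise:}\quad P_t^{-1}=P_{t-1}^{-1}+s_t^{-1},\qquad qP_{t-1}<P_t<\alpha s_t.\tag{4}$$

Algorithm 1 broadcasts the same point until the buffered gradients justify a *full update* (Step 5), which is one triple momentum step. If a saturated iteration arrives first, the buffer is spent on a *partial update* (Step 3). The algorithm needs no future noise levels, and Step 7 can be applied at any stopping point.

**Algorithm 1** Buffered triple momentum with time-varying noise

1. Set $\mathbf u=\mathbf w=\mathbf w_0$ and $\bar P=R^2$. Start with an empty buffer.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;If $t$ is saturated and the buffer is nonempty, call Update$\big(\frac{1-(P_{t-1}/\bar P)^2}{1-q^2}\big)$ and set $\bar P=P_{t-1}$.
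4. &emsp;Broadcast $\mathbf y=(q\mathbf u+2\alpha\mathbf w)/(1+\alpha)$ and add $\widehat{\mathbf g}_t$ to the buffer.
5. &emsp;If $P_t\le(1-\alpha/2)\bar P$, call Update$(1)$ and set $\bar P=P_t$.
6. **end for**
7. If the buffer is nonempty, call Update$\big(\frac{1-(P_T/\bar P)^2}{1-q^2}\big)$. Output $\widehat{\mathbf w}=\mathbf w$.

Update$(\omega)$ averages the buffer with weights proportional to $1/s_t$ to obtain $\widehat{\mathbf g}$, empties the buffer, and sets

$$\mathbf u\leftarrow(1-\omega)\mathbf u+\omega(\mathbf y-\widehat{\mathbf g}/L),\qquad \mathbf w\leftarrow(1-\omega)\mathbf w+\omega\big(q\mathbf w+\alpha(\mathbf y-\widehat{\mathbf g}/\mu)\big).$$

In all proofs we divide $F$ by $\mu$, so that $\mu=1$ and $L=\kappa$. We write $\ell=\kappa-1$.

## III. Convergence Analysis

Translate so that $\mathbf w^\star=\mathbf 0$. In this section, $k=1,\dots,K$ indexes the updates. Update $k$ has weight $\omega_k$, query point $\mathbf y_k$, and a buffer ending at iteration $t_k$, with $t_0=0$ and $t_K=T$. It produces $(\mathbf u_k,\mathbf w_k)$.

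Let $\boldsymbol\varepsilon_k$ be $\omega_k\alpha$ times the noise in its averaged gradient. This vector has conditional mean zero, and

$$\mathbb E\|\boldsymbol\varepsilon_k\|^2\le v_k:=\omega_k^2\alpha^2\Big(\sum_{t_{k-1}<t\le t_k}s_t^{-1}\Big)^{-1}.$$

Put $v_0=R^2$ and $\lambda_k=1-\omega_k(1-q^2)$.

***Lemma* 1.** Every update satisfies $4\lambda_kP_{t_{k-1}}+v_k\le4P_{t_k}$. A partial update has $0<\omega_k<1$ and $\lambda_k\ge1/2$. No two consecutive updates are partial.

*Proof.* Write $P=P_{t_{k-1}}$ and $P'=P_{t_k}$. A saturated iteration is alone in its buffer and triggers a full update. For it, the inequality follows from (3). This also proves the last claim.

Every other buffer contains only unsaturated iterations. With $\eta=1-P'/P$, (4) gives $v_k=\omega_k^2\alpha^2P'/\eta$.

For a partial update, $0<\eta<\alpha/2$, so $\lambda_k=(1-\eta)^2>\max\{q^2,1/2\}$ and $\omega_k\alpha\le2\eta$. Hence $4\lambda_kP+v_k\le4(1-\eta)P'+4\eta P'=4P'$.

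For a full update, $\eta\ge\alpha/2$, so $v_k\le2\alpha P'$. The buffer was not closed earlier, so (4) gives $P'\ge q(1-\alpha/2)P$. Since $q\le(1-\alpha/2)^2$, we get $q^2P\le(1-\alpha/2)P'$, and the inequality follows. ∎

The function $h(\mathbf y)=F(\mathbf y)-F(\mathbf 0)-\frac12\|\mathbf y\|^2$ is convex and $\ell$-smooth. It is therefore a Moreau envelope [19, Thm. 18.15]: for some closed convex $\psi_0$,

$$h(\mathbf y)=\min_{\mathbf v}\{\psi_0(\mathbf v)+\tfrac\ell2\|\mathbf v-\mathbf y\|^2\}.$$

Put $\psi(\mathbf x)=\frac\ell\kappa\psi_0(\frac\kappa\ell\mathbf x)$. Then $\psi\ge\psi(\mathbf 0)=0$, and the point $\mathbf y^+=\mathbf y-\alpha^2\nabla F(\mathbf y)$ satisfies

$$\nabla h(\mathbf y)\in\partial\psi(\mathbf y^+),\qquad\psi(\mathbf y^+)\le h(\mathbf y).\tag{5}$$

Because $\psi$ need not be smooth, we evaluate it along a denoised version of $\mathbf u_k$. Define

$$\mathbf x_0=\mathbf w_0^+,\quad \mathbf x_k=(1-\omega_k)\mathbf x_{k-1}+\omega_k\mathbf y_k^+,\quad \Phi_k=\|\mathbf w_k\|^2+\psi(\mathbf x_k).$$

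Let $\mathbf m_k=\nabla h(\mathbf y_k)$ and $\mathbf n_k=\mathbf u_k-\mathbf x_k$. Then $\mathbf n_k=(1-\omega_k)\mathbf n_{k-1}-\alpha\boldsymbol\varepsilon_k$. Also, $\Phi_0\le\|\mathbf w_0\|^2+h(\mathbf w_0)\le v_0$.

***Lemma* 2.** For $k\ge1$,

$$\mathbb E\Phi_k\le\lambda_k\mathbb E\Phi_{k-1}+v_k+10q^2v_{k-1}+18q^2v_{k-2},\tag{6}$$

where the last term is present only if $k\ge2$ and update $k-1$ is partial.

*Proof.* A noiseless full update would give $\mathbf w'=q\mathbf w_{k-1}-\alpha\mathbf m_k$. Step 4 gives $(1-\alpha^2)\mathbf y_k=q^2\mathbf u_{k-1}+2q\alpha\mathbf w_{k-1}$, so

$$\mathbf y_k^+-q^2\mathbf x_{k-1}=q^2\mathbf n_{k-1}+2q\alpha\mathbf w_{k-1}-\alpha^2\mathbf m_k.$$

By (5) and convexity, $\psi(\mathbf y_k^+)\le q^2\psi(\mathbf x_{k-1})+\langle\mathbf m_k,\mathbf y_k^+-q^2\mathbf x_{k-1}\rangle$. Adding $\|\mathbf w'\|^2$ yields

$$\|\mathbf w'\|^2+\psi(\mathbf y_k^+)\le q^2\Phi_{k-1}+q^2\langle\mathbf m_k,\mathbf n_{k-1}\rangle.$$

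The actual update is $\mathbf w_k=(1-\omega_k)\mathbf w_{k-1}+\omega_k\mathbf w'-\boldsymbol\varepsilon_k$. Convexity of the potential gives

$$\mathbb E\Phi_k\le\lambda_k\mathbb E\Phi_{k-1}+v_k+\omega_kq^2X_k,\qquad X_k=\mathbb E\langle\mathbf m_k,\mathbf n_{k-1}\rangle.$$

To bound $X_k$, note that $\mathbf y\mapsto\mathbf y^+$ is 1-Lipschitz and $\nabla h$ is $\alpha^{-2}$-Lipschitz. Deleting the noise $\boldsymbol\varepsilon$ of one update changes $\mathbf u$, $\mathbf w$, and the next query by at most $\alpha\|\boldsymbol\varepsilon\|$, $\|\boldsymbol\varepsilon\|$, and $3\alpha\|\boldsymbol\varepsilon\|$. One update later, the changes are at most $3\alpha\|\boldsymbol\varepsilon\|$, $4\|\boldsymbol\varepsilon\|$, and $11\alpha\|\boldsymbol\varepsilon\|$.

*Update $k-1$ is full.* Then $\mathbf n_{k-1}=-\alpha\boldsymbol\varepsilon_{k-1}$. The value of $\mathbf m_k$ with $\boldsymbol\varepsilon_{k-1}$ deleted is determined before that noise is drawn. Subtracting it leaves $X_k$ unchanged, so $X_k\le3v_{k-1}$.

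*Update $k-1$ is partial and $k\ge3$.* Update $k-2$ is full, so $\mathbf n_{k-1}=-\alpha\boldsymbol\varepsilon_{k-1}-\alpha(1-\omega_{k-1})\boldsymbol\varepsilon_{k-2}$. Deleting both noises gives

$$X_k\le\mathbb E\big[(11\|\boldsymbol\varepsilon_{k-2}\|+3\|\boldsymbol\varepsilon_{k-1}\|)(\|\boldsymbol\varepsilon_{k-2}\|+\|\boldsymbol\varepsilon_{k-1}\|)\big]\le18v_{k-2}+10v_{k-1}.$$

*Initial cases.* Assumption 1 gives $\|\mathbf m_1\|\le\|\nabla F(\mathbf w_0)\|\le R/\alpha$ and $\|\mathbf n_0\|\le\alpha R$. Thus $X_1\le v_0$. If update 1 is partial, then without $\boldsymbol\varepsilon_1$ we would have $\|\mathbf y_2-\mathbf y_1\|\le3\alpha R$ and $\|\mathbf m_2\|\le4R/\alpha$. Hence

$$X_2\le4R^2+3\,\mathbb E\big[\|\boldsymbol\varepsilon_1\|(R+\|\boldsymbol\varepsilon_1\|)\big]\le6v_0+5v_1.\qquad∎$$

***Theorem* 1.** Under Assumptions 1 and 2, in every dimension, Algorithm 1 satisfies

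$$\mathbb E\|\widehat{\mathbf w}-\mathbf w^\star\|^2\le188P_T.$$

*Proof.* Let $\Lambda_k=\prod_{l>k}\lambda_l$. We have $q^2\Lambda_k\le\Lambda_{k-1}$, and $\Lambda_{k-1}\le2\Lambda_{k-2}$ if update $k-1$ is partial. Unrolling (6) gives $\mathbb E\Phi_K\le(1+10+36)\sum_{k=0}^K\Lambda_kv_k$. By Lemma 1 and induction, the sum is at most $4P_T$. ∎

## IV. Lower Bounds on the Learning Error

We now take $\mathbf w_0=\mathbf 0$ and let $d\to\infty$ with $\kappa$, $R$, $T$, and the schedule fixed. Constants in $O(\cdot)$ may depend on these fixed quantities, but not on $d$, the query, or the algorithm. All limits are uniform over algorithms.

### A. A family of hard losses

Fix $n\in\{0,\dots,T\}$, $\chi\in\{0,1\}$, $a_0\ge0$, $c_1>0$, and $\gamma_1>\dots>\gamma_{n+1}=0$. For $1\le j\le n$, define

$$c_{j+1}=q^2c_j+\tfrac\chi4(\gamma_j^2-\gamma_{j+1}^2),\qquad a_j=\sqrt{\alpha c_j},\tag{7}$$

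and let $a_{n+1}=\sqrt{c_{n+1}/2}$. Since $\alpha+q^2\le1$, telescoping gives

$$\alpha\sum_{j\le i<k}c_i+c_k\le c_j+\tfrac\chi4(\gamma_j^2-\gamma_k^2),\qquad j\le k.\tag{8}$$

Draw a uniformly random orthonormal system $\mathbf e_0,\dots,\mathbf e_{n+1}$. Let $\Pi$ project onto the orthogonal complement of $\mathbf e_1,\dots,\mathbf e_n$. Set

$$\mathbf w^\star=\sum_{i=0}^{n+1}a_i\mathbf e_i,\qquad\mathbf f_j=\sum_{i=0}^{j-1}a_i\mathbf e_i+\frac{a_j}\alpha\mathbf e_j,\qquad H_j(r)=\int_0^r\min\{x,\gamma_j\}\,dx.$$

With $\bar\kappa=\kappa/\ell\le4/3$, define the convex functions

$$\begin{aligned}\psi_j(\mathbf v)&=\langle\mathbf f_j,\bar\kappa\mathbf w^\star-\mathbf v\rangle+H_j(\|\Pi\mathbf v-\bar\kappa a_0\mathbf e_0\|)-a_{n+1}^2,\qquad1\le j\le n,\\ \psi_{n+1}(\mathbf v)&=\langle\mathbf w^\star,\bar\kappa\mathbf w^\star-\mathbf v\rangle,\end{aligned}$$

and

$$F^{(j)}(\mathbf y)=\tfrac12\|\mathbf y\|^2+\min_{\mathbf v}\Big\{\max_{1\le i\le j}\psi_i(\mathbf v)+\tfrac\ell2\|\mathbf v-\mathbf y\|^2\Big\}.\tag{9}$$

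The hard loss is $F=F^{(n+1)}$. It is 1-strongly convex and $\kappa$-smooth. At $\mathbf v=\bar\kappa\mathbf w^\star$, every $\psi_j$ is at most $\psi_{n+1}=0$. This point therefore solves (9) for $\mathbf y=\mathbf w^\star$, which gives $\nabla F(\mathbf w^\star)=\mathbf 0$ and $F(\mathbf w^\star)\ge0$. Taking $\mathbf v=\mathbf 0$ and using (8) gives

$$F(\mathbf 0)-F(\mathbf w^\star)\le\tfrac{20}9a_0^2+\tfrac43\big(c_1+\tfrac\chi4\gamma_1^2\big).\tag{10}$$

The next lemma shows that a gradient exposes at most one new direction of the chain $\mathbf e_1,\mathbf e_2,\dots$. When $\chi=1$, the $c_j$ decay more slowly than the noiseless rate permits. The terms $H_j$ compensate for this as long as the server has not located $a_0\mathbf e_0$.

***Lemma* 3.** (a) For every $\mathbf y$,

$$\nabla F^{(j)}(\mathbf y)=\mathbf y+\tau\Pi\mathbf y-(1+\tau)a_0\mathbf e_0-\sum_{i=1}^j\beta_i\mathbf e_i,\tag{11}$$

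where $\tau\in[0,1]$, $\tau\|\Pi\mathbf y\|=O(1)$, $\beta_i\in[0,a_i/\alpha]$, and $\beta_{n+1}\le a_{n+1}$.

(b) Let $1\le j\le n$. Put $y_i=\langle\mathbf y,\mathbf e_i\rangle$, $\bar{\mathbf y}=\mathbf y-\sum_{1\le i<j}y_i\mathbf e_i$, and $r=\|\Pi\mathbf y-a_0\mathbf e_0\|$. Suppose that $r\ge3\chi\gamma_j$ and

$$|y_i|\le\varepsilon\|\bar{\mathbf y}\|\quad\text{for all }i\ge j.\tag{12}$$

For sufficiently small $\varepsilon$, the gradient $\nabla F(\mathbf y)$ is within $O(\sqrt\varepsilon)$ of the right side of (11) with $\Pi\mathbf y$ replaced by $\bar{\mathbf y}$. Also, $\tau\|\bar{\mathbf y}\|=O(1)$.

*Proof.* (a) Let $\mathbf v$ solve (9), and put $\mathbf b=\Pi\mathbf v-\bar\kappa a_0\mathbf e_0$ and $\mathbf f_{n+1}=\mathbf w^\star$. For a probability vector $\pi$ supported on $\{1,\dots,j\}$,

$$\nabla F^{(j)}(\mathbf y)-\mathbf y=\ell(\mathbf y-\mathbf v)=-\sum_i\pi_i\mathbf f_i+\tau'\mathbf b,$$

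where $\tau'\in[0,1]$ and $\tau'\|\mathbf b\|\le\gamma_1$. Applying $\Pi$ gives

$$(\ell+\tau')\mathbf b=\ell(\Pi\mathbf y-a_0\mathbf e_0)+\pi_{n+1}a_{n+1}\mathbf e_{n+1}.$$

Substitution proves (a) with $\tau=\tau'\ell/(\ell+\tau')$.

(b) For small $\varepsilon$, (12) gives $\|\bar{\mathbf y}\|\le2\|\Pi\mathbf y\|\le2(r+a_0)$. Hence $\tau\|\bar{\mathbf y}\|=O(1)$ and $\tau\|\bar{\mathbf y}-\Pi\mathbf y\|=O(\varepsilon)$. It remains to compare $\nabla F$ with $\nabla F^{(j)}$.

Let $\mathbf v$ be the minimizer for $F^{(j)}$. The two displays above show that

$$\langle\mathbf v,\mathbf e_j\rangle\le y_j+\alpha\bar\kappa a_j,\qquad|\langle\mathbf v,\mathbf e_i\rangle|\le|y_i|\ \ (i>j),\qquad\|\mathbf b\|\ge3r/4.$$

For $j<k\le n+1$, expanding $\mathbf f_k-\mathbf f_j$ gives

$$\psi_k(\mathbf v)-\psi_j(\mathbf v)\le\bar\kappa\Big(\alpha\sum_{j<i<k}c_i+c_k-q^2c_j\Big)-(H_j-H_k)(\|\mathbf b\|)+O(\varepsilon(1+r)).$$

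For $k=n+1$, this uses $c_{n+1}=2a_{n+1}^2$ and $H_{n+1}=0$. By (7) and (8), the first term is at most $\frac23\chi\gamma_j(\gamma_j-\gamma_k)$. In addition, $(H_j-H_k)(\|\mathbf b\|)\ge(\gamma_j-\gamma_k)(3r/4-\gamma_j)_+$. Since $r\ge3\chi\gamma_j$,

$$\psi_k(\mathbf v)-\psi_j(\mathbf v)\le O(\varepsilon(1+r))-(\gamma_j-\gamma_k)(3r/4-2\gamma_j)_+\le O(\varepsilon),$$

uniformly in $r$ for small $\varepsilon$.

The full objective in (9) thus dominates the truncated one and exceeds it by $O(\varepsilon)$ at $\mathbf v$. By strong convexity, their minimizers differ by $O(\sqrt\varepsilon)$. So do the gradients. ∎

### B. What the server can learn about a hidden direction

The next lemma is a form of the strong converse for the Gaussian channel with feedback.

***Lemma* 4.** Let $U$ be side information that includes the server's random seed. Given $U$, let $\mathbf e$ be uniform on the unit sphere of a subspace of codimension $O(1)$. For $l\le t$, let $\widehat{\mathbf g}_l=\mathbf m_l+\mathbf z_l$. Here $\mathbf m_l$ depends on the hidden variables and earlier observations, and $\mathbf z_l\sim\mathcal N(\mathbf 0,\varsigma_l\mathbf I/d)$ is independent of them.

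Let $\mathcal G$ be the event that each $\mathbf m_l$ is within $\Delta_l$ of a ball of radius $O(1)$ and dimension $O(1)$, determined by $U$ and the earlier observations. If

$$1-\varepsilon^2<\prod_{l\le t}(1+\Delta_l^2/\varsigma_l)^{-1},$$

then every $\mathbf x$ computed from $U$ and the observations satisfies

$$\Pr\big[\mathcal G,\ |\langle\mathbf x,\mathbf e\rangle|>\varepsilon\|\mathbf x\|\big]\to0.$$

*Proof.* Enlarge each $\Delta_l$ slightly and replace each ball by a net of $O(1)$ points. Define a second law with the same prior, in which $\widehat{\mathbf g}_l$ is a uniform net point plus $\mathcal N(\mathbf 0,(\varsigma_l+\Delta_l^2)\mathbf I/d)$. Under this law, $\mathbf e$ is independent of the observations given $U$. The spherical cap bound then gives the correlation event probability at most $(1-\varepsilon^2)^{d/2-O(1)}$.

Let $\mathbf c_l$ be the net point nearest to $\mathbf m_l$. The $l$th factor of the likelihood ratio of the true law to the second law is at most

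$$O(1)\Big(1+\frac{\Delta_l^2}{\varsigma_l}\Big)^{d/2}\exp\Big(\frac{d\|\mathbf m_l-\mathbf c_l+\mathbf z_l\|^2}{2(\varsigma_l+\Delta_l^2)}-\frac{d\|\mathbf z_l\|^2}{2\varsigma_l}\Big).$$

On $\mathcal G$, outside an event of vanishing true probability, $\|\mathbf z_l\|^2=\varsigma_l+o(1)$ and $\langle\mathbf m_l-\mathbf c_l,\mathbf z_l\rangle=o(1)$. The exponential is then at most $e^{o(d)}$. Multiplying these factors by the cap bound proves the claim. ∎

### C. Every schedule

***Theorem* 2.** For $\kappa\ge4$, every schedule, and all sufficiently large $d$,

$$P_T/25\le\mathcal E_T\le188P_T.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $n=T$, $\chi=0$, $a_0=0$, $c_1=R^2/3$, and $\gamma_j=n+1-j$. By (10), Assumption 1 holds.

*The noise.* Start a counter at $j_1=1$. At iteration $t$, with $j=j_t$, draw a Bernoulli variable $I_t$ of mean $p_t=2c_j/(2c_j+\alpha s_t)$, and set $j_{t+1}=j_t+I_t$. Let $\tilde\beta_t$ be $\langle\mathbf y_t-\nabla F(\mathbf y_t),\mathbf e_j\rangle$ clipped to $[0,a_j/\alpha]$. Define

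$$\boldsymbol\zeta_t=(1-I_t/p_t)\tilde\beta_t\mathbf e_j+\mathbf z_t,\qquad\mathbf z_t\sim\mathcal N\big(\mathbf 0,s_t\mathbf I/(2d)\big).$$

The conditional mean is zero. The conditional second moment is at most $\frac{1-p_t}{p_t}\frac{c_j}\alpha+\frac{s_t}2=s_t$. Hence Assumption 2 holds.

*Unexposed directions stay hidden.* Write $\mathbf y_{T+1}=\widehat{\mathbf w}$. We claim that for every $t\le T+1$ and $\varepsilon>0$, the query $\mathbf y_t$ satisfies (12) with $j=j_t$ with probability tending to one.

Condition on all the coins and argue by induction on $t$. Let $U$ consist of the seed, the coins, and $\mathbf e_0,\dots,\mathbf e_{j_t-1}$. Apply the induction hypothesis and Lemma 3(b) to each $l<t$, with a tolerance $\varepsilon'$. If $I_l=1$, then $\mathbf e_{j_l}$ belongs to $U$. If $I_l=0$, the noise cancels the term $\beta_{j_l}\mathbf e_{j_l}$ up to $O(\sqrt{\varepsilon'})$.

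In both cases, $\widehat{\mathbf g}_l-\mathbf z_l-\mathbf y_l$ is within $O(\sqrt{\varepsilon'})$ of a bounded vector in the span of $\mathbf y_l,\mathbf e_0,\dots,\mathbf e_{j_t-1}$. For small enough $\varepsilon'$, Lemma 4 applies with $\mathbf x=\bar{\mathbf y}_t$ and $\mathbf e=\mathbf e_i$ for each $i\ge j_t$. This proves the claim.

Since $2\alpha+q^2\ge1$, backward induction gives $\sum_{i\ge j}a_i^2\ge c_j/2$. The claim at $t=T+1$ and Jensen's inequality therefore give

$$\mathbb E\|\widehat{\mathbf w}-\mathbf w^\star\|^2\ge\frac{1-o(1)}{2\,\mathbb E\Theta_T},\qquad\Theta_t=1/c_{j_{t+1}}.\tag{13}$$

*Comparison with (1).* We have $\mathbb E[\Theta_t\mid\Theta_{t-1}]=\phi_t(\Theta_{t-1})$, where

$$\phi_t(x)=x+\frac{2(q^{-2}-1)x}{2+\alpha s_tx}$$

is increasing and concave. We show that $\phi_t(12/P_{t-1})\le12/P_t$.

For unsaturated $t$, this follows from (4) and $\phi_t(x)-x\le2(1+q)/(q^2s_t)\le12/s_t$. For saturated $t$, put $c=P_{t-1}/12$. Then $\alpha s_t\le12qc$ and $2/q^2\le12$, so

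$$\frac1{\phi_t(1/c)}=q^2c+\frac{(1+q)\alpha^2s_tc}{2c/q^2+\alpha s_t}\ge q^2c+\frac{\alpha^2s_t}{12}=\frac{P_t}{12}.$$

As $\Theta_0=3/R^2$, Jensen's inequality and induction give $\mathbb E\Theta_T\le12/P_T$. Inserting this in (13) bounds the error averaged over the random system. Some realization attains at least that average. ∎

### D. White Gaussian noise

The noise in Theorem 2 depends on the loss and on the past. For the independent noise in (2), define

$$B_t=R^{-2}+\sum_{l\le t}s_l^{-1},\qquad G_0=R^2,\qquad G_t=q^2G_{t-1}+(1-q^2)/B_t,$$

$$Q_T=\max_{0\le n\le T}\big(G_n^{-1}+B_T-B_n\big)^{-1}.\tag{14}$$

***Theorem* 3.** For $\kappa\ge4$, every schedule, and all sufficiently large $d$, we have $\mathcal E_T^{\rm G}\ge Q_T/5000$.

*Proof.* Let $n$ attain (14). Take $\chi=1$, $a_0^2=R^2/6$, $c_1=R^2/576$, and $\gamma_t=1/(12\sqrt{B_{t-1}})$ for $t\le n$. By (10), Assumption 1 holds. By (7), the sequence $Z_t=c_{t+1}+\gamma_{t+1}^2/4$ satisfies $Z_t=q^2Z_{t-1}+(1-q^2)\gamma_t^2/4$. Thus $Z_t\ge G_t/576$, and $a_{n+1}^2\ge G_n/1152$.

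We use the following splitting twice. A uniform vector of norm $a$ in a subspace can be generated as $\mathbf p+\varrho\mathbf e$ for any $\varrho<a$. Here $\mathbf p$ is uniform of norm $\sqrt{a^2-\varrho^2}$, and $\mathbf e$ is a uniform unit vector in the subspace orthogonal to $\mathbf p$. If $\langle\mathbf x,\mathbf e\rangle^2\le\|\mathbf x\|^2/2$, then $\|\mathbf x-\varrho\mathbf e\|^2\ge\varrho^2/2$.

*The server cannot locate $a_0\mathbf e_0$.* Fix $t\le n$ and split $a_0\mathbf e_0$ with $\varrho^2=1/(8B_{t-1})$. Let $U$ consist of the seed, $\mathbf p$, and $\mathbf e_1,\dots,\mathbf e_{n+1}$. By (11), the first $t-1$ observations satisfy Lemma 4 with $\Delta_l=2\varrho$. Moreover, $\prod_{l<t}(1+4\varrho^2/s_l)\le e^{1/2}<2$. Taking $\mathbf x=\Pi\mathbf y_t-\mathbf p$ shows that, with probability tending to one,

$$\|\Pi\mathbf y_t-a_0\mathbf e_0\|\ge\varrho/\sqrt2=3\gamma_t.$$

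*The chain advances at most once per iteration.* The last display is the condition on $r$ in Lemma 3(b). The induction in Theorem 2 now applies with $j_t=t$ and no erasures. For every $\varepsilon>0$, each $\mathbf y_t$ with $t\le n$ satisfies (12) with $j=t$, with probability tending to one.

*The last direction cannot be estimated.* Split $a_{n+1}\mathbf e_{n+1}$ with $\varrho^2=\frac12(a_{n+1}^{-2}+B_T-B_n)^{-1}$. Let $U$ consist of the seed, $\mathbf p$, and $\mathbf e_0,\dots,\mathbf e_n$. Lemma 3(b) allows arbitrarily small $\Delta_t$ for $t\le n$. Lemma 3(a) allows $\Delta_t=\varrho$ for $t>n$. Hence $\prod_t(1+\Delta_t^2/s_t)<2$.

Apply Lemma 4 with $\mathbf x=\widehat{\mathbf w}-\sum_{i\le n}a_i\mathbf e_i-\mathbf p$. With probability tending to one, $\|\widehat{\mathbf w}-\mathbf w^\star\|^2\ge\varrho^2/2\ge Q_T/4608$. ∎

***Proposition* 1.** Let $\kappa\ge4$.

(a) Suppose that the ratios $s_{t+1}/s_t$ are all at least $1-\alpha/4$, or all at most $1-\alpha/4$. Then $P_T\le5Q_T$, so $\mathcal E_T^{\rm G}\asymp P_T$ for large $d$. This covers every geometric and every nondecreasing schedule.

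(b) Every nonincreasing schedule satisfies $P_T\le(1+\ln(R^2/P_T))Q_T$.

*Proof.* Let $n$ be the last saturated iteration, or $0$ if there is none. By (4), $P_T^{-1}=P_n^{-1}+B_T-B_n$. It suffices to prove $P_n\le AG_n$ with the stated factor $A$.

Suppose first that all ratios are at least $1-\alpha/4$. By (4), every iteration after an unsaturated one is unsaturated. Thus iterations $1,\dots,n$ are saturated. For $n\ge1$, (3) gives

$$P_n\le q^{2n}R^2+\frac{\alpha^2s_n}{1-q^2/(1-\alpha/4)}\le q^{2n}R^2+\tfrac45\alpha s_n\le q^{2n}R^2+\tfrac45P_n.$$

Hence $P_n\le5q^{2n}R^2\le5G_n$.

For the other cases, we establish

$$B_t\le A\max\{1/P_t,\,1/(\alpha s_t)\}\quad\text{for all }t.\tag{15}$$

This implies $P_t\le AG_t$ by induction. For saturated $t$, it gives $P_t\le q^2P_{t-1}+A\alpha/B_t$. For unsaturated $t$, it gives $P_t\le A/B_t\le AG_t$.

If all ratios are at most $1-\alpha/4$, then $B_t\le R^{-2}+4/(\alpha s_t)$, which gives (15) with $A=5$.

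If the schedule is nonincreasing, let $m$ count the saturated iterations up to $t$. Then $B_t\le1/P_t+m/s_t$ by (4), and $\alpha m\le\ln(R^2/P_T)$ by (3). This gives (15) with the factor in (b). ∎

Two examples show what these bounds add for large $d$. For constant noise $s_t=s$, the first case of the proof yields

$$\mathcal E_T^{\rm G}\asymp\mathcal E_T\asymp\max_{0\le n\le T}\Big(\frac{q^{-2n}}{R^2}+\frac{T-n}{s}\Big)^{-1}.$$

Thus the iterations needed to reach the noise floor do not also count toward averaging the noise.

For $s_t=q^{2t}R^2/\alpha$, every iteration is saturated, and $\mathcal E_T^{\rm G}\asymp P_T=(1+\alpha T)q^{2T}R^2$. The noiseless bound $q^{2T}R^2$ and the statistical bound $1/B_T$ are both at most $2q^{2T}R^2$. They miss the unbounded factor $1+\alpha T$.

## V. Noise Schedule and Number of Iterations

Suppose that each user holds $D$ records, and that replacing one changes $\nabla F_n$ by at most $C/D$ at every point. Adaptive composition of Gaussian mechanisms [20] makes that user's link $\nu$-Gaussian DP, with

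$$\nu^2=\frac{C^2}{D^2}\sum_{t=1}^T\frac{\rho_t}{\sigma_t^2+\xi_t^2}.$$

This is the sum that governs privacy in [1, Lemma 1]. By (2), a privacy target becomes

$$\sum_{t=1}^Ts_t^{-1}\le B:=\frac{N\mu^2D^2\nu^2}{dC^2}.\tag{16}$$

We optimize under (16) alone, assuming that the links can supply the resulting signal-to-noise ratios.

***Proposition* 2.** Let $\kappa\ge4$ and $x=\max\{q^T,(1+BR^2)^{-1}\}$.

(a) The minimum of $P_T$ under (16) is $P^\star=x^2R^2+(1-x)^2/B$. It is attained by a geometric schedule with $s_{t+1}/s_t=x^{1/T}$. Every schedule obeying (16) has $\mathcal E_T^{\rm G}\ge P^\star/10^4$ for large $d$.

(b) Suppose that $M=\ln(BR^2)\ge1$, and let $T=t^\star=\lceil M/(2\ln(1/q))\rceil$. Then $P^\star\le2/B$. For large $d$, every nondecreasing schedule obeying (16) has

$$\mathcal E_T^{\rm G}\ge\frac{M}{5000(6+\ln M)B}.$$

*Proof.* (a) For gains $\eta_t\in[0,\alpha]$, unrolling (1) gives $x_0^2R^2+\sum_{t\ge1}x_t^2s_t$, where

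$$x_0=\prod_t(1-\eta_t)\ge q^T,\qquad x_t=\eta_t\prod_{l>t}(1-\eta_l).$$

Since $\sum_{t\ge1}x_t=1-x_0$, the Cauchy–Schwarz inequality gives $\sum_{t\ge1}x_t^2s_t\ge(1-x_0)^2/B$. The best feasible $x_0$ is $x$. Equality holds for the constant gain $1-x^{1/T}$ and $s_t^{-1}=Bx_t/(1-x)$.

Moreover, $P^\star\le q^{2T}R^2+(R^{-2}+B)^{-1}$. Taking $n=T$ and $n=0$ in (14) shows that each term is at most $Q_T$ for every feasible schedule. Theorem 3 completes the proof of (a).

(b) The first claim follows from $q^{2T}R^2\le1/B$. For the second, take $n=T-\lceil\ln M/(2\ln(1/q))\rceil$. Then $G_n^{-1}\le q^{-2n}/R^2\le4B/M$. Monotonicity gives $B_T-B_n\le B(T-n)/T\le B(2+\ln M)/M$. Apply Theorem 3. ∎

With geometrically decreasing noise, Algorithm 1 therefore reaches the order $1/B$ in $t^\star$ iterations, and further iterations improve only the constant. At the same $t^\star$, constant or growing noise costs every server algorithm a factor of order at least $M/\ln M$ as $M$ grows.

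## VI. Conclusion

For smooth strongly convex learning with $L/\mu\ge4$ and one noisy gradient per iteration, the recursion (1) gives the high-dimensional minimax error of every deterministic variance schedule up to universal constants. We have not optimized these constants. For white Gaussian noise, the same characterization holds for the schedules in Proposition 1(a), which suffices to solve the privacy allocation problem (16). We have not determined the Gaussian minimax error of arbitrary nonmonotone schedules, and a logarithmic gap remains for general nonincreasing ones. The lower bounds do not cover users who send messages other than gradients.
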